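# How the cost of unspecific reinforcement grows with the length of the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student answers $L$ questions, each of which may depend on its earlier answers, and is told only the sum of its losses. For a finite integer loss table and a teacher from a known class of $n$ rules, we bound the worst-case number of imperfect paths through the value of a small matrix game. If the table has a *hub*, a local condition met for instance by the absolute error on three or more levels, the bound is sharp for large $L$ and $n$. The number is then of order $\ln n$, or $L^{1/k}\ln n$ with an integer $k\ge2$, or $e^{\Theta(L)}\ln n$, and every $k$ occurs. For graph distances we decide between polynomial and exponential growth without the hub condition. We also decide this for all tables with unique correct answers when the labels carry weak adaptive noise and the reinforcement is one bit.

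## 1 Introduction

An agent which acts many times before it is judged must find out which of its actions were at fault. This is hardest when the actions form a path, so that each one helps to determine the situation in which the next is taken. Later steps can then conceal the effect of earlier ones.

Biehl, Kühn and Stamatescu [1], continuing [2], studied a model of such *unspecific reinforcement* with two ingredients:

1. Along the path the student adapts using only its own answers.
2. At the end it receives one number, to which the steps contribute additively.

They scored a perceptron by its number of errors. Simulations and flow equations showed that a tuned Hebbian rule reaches perfect generalization on two-cluster data. The patterns in that analysis are drawn independently of the answers. When the patterns may respond to the answers, the closest known results are the following.

a) If the student hears only whether the whole path was correct, the cost is exponential. Auer and Long [4] introduced this version of Littlestone's mistake-bound model [3]. For binary labels and $n$ possible teachers, $2^L\ln n$ failed paths suffice, and this is asymptotically sharp [5]; see also [6].

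b) With additive reinforcement, polynomial bounds are known under assumptions on the environment, such as few states [7] or good coverage [8, 9]. An example in [8] shows that the total can be exponentially less useful than the separate rewards.

This leaves open when additivity is enough by itself, for every architecture and every environment, and what a long path then costs. We show that the answer is governed by the table which scores a single answer. For tables with a hub, the cost per unit of $\ln n$ grows in one of the ways

$$1,\qquad \ldots,\ L^{1/4},\ L^{1/3},\ L^{1/2},\qquad e^{\Theta(L)},$$

and in no other. The result is similar in spirit to the classification of partial monitoring games [10]. That classification concerns the number of rounds of a fixed game, whereas ours concerns the length of a round.

In section 2 we define the model and the index of a loss table. In section 3 we first treat patterns shown in advance, and then true paths, tables without a hub and noisy teachers. Section 4 discusses the results. Two estimates and the examples are worked out in the Appendix.

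## 2 Learning model for paths under unspecific reinforcement

Let $A$ be a finite set of answers and $Y$ a finite set of labels. A *loss table* is a map

$$\ell:A\times Y\to\{0,1,\dots,R\}.$$

The answer $a$ is *correct* for $y$ if $\ell(a,y)=0$. We assume that every label has a correct answer and that no answer is correct for all labels. Labels with identical columns are identified. Constants $c,C>0$ depend only on the table unless stated otherwise.

The teacher $h^*$ belongs to a known class of $n\ge2$ maps from patterns to labels. Training consists of an unlimited number of paths, each with two parts:

- **I.** For $l=1,\dots,L$ the environment presents a pattern $x_l$ and the student gives an answer $s_l$. The pattern may depend on everything that has happened before.
- **II.** The student is told $K(h^*)$, where

$$K(h)=\sum_{l=1}^L\ell\big(s_l,h(x_l)\big).\tag{1}$$

A path *fails* if $K(h^*)>0$. Let $M(L,n)$ be the least number such that, for every class of $n$ teachers, some deterministic student fails at most that often, whatever the teacher and the environment.

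The quantity which controls $M$ is built from the differences

$$D_y(a,z)=\ell(a,z)-\ell(a,y).$$

For $0\le\varepsilon\le1$ put

$$g(\varepsilon)=\max_{y}\ \max_{p}\ \min_{a}\ \sum_z p(z)\Big[D_y(a,z)+\varepsilon\,|D_y(a,z)|\Big],\tag{2}$$

where $p$ runs over the probability distributions on $Y$. Taking $p$ concentrated at $y$ shows that $g\ge0$. Either $g$ vanishes near $0$, in which case we set $j=\infty$, or

$$g(\varepsilon)\sim c\,\varepsilon^{\,j}\qquad(\varepsilon\downarrow0)\tag{3}$$

for an integer $j\ge0$ (Appendix 5.3). We call $j$ the *index* of the table.

A label $y$ is a *hub* if for every answer $a$ there is a label $z$ with

$$D_y(a,z)=\max_b D_y(b,z)=1.\tag{4}$$

Three remarks will be useful.

a) Nothing is assumed about the architecture. For a network of any depth with $N$ Ising synapses, $\ln n\le N\ln2$.

b) The reinforcement of [1] corresponds to $A=Y=\{\pm1\}$ and $\ell(a,y)=|a-y|/2$.

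c) The student can keep a running *score* $K(h)$ for every candidate $h$ without any feedback. Let $\mu$ be the uniform distribution on the *version space*, the teachers consistent with all earlier paths. Suppose the student can always end a path with

$$\mu(K=k)\le1-v\qquad\text{for every }k>0.\tag{5}$$

Each failure then shrinks the version space by a factor $1-v$ or better, so there are at most $v^{-1}\ln n$ failures.

## 3 Convergence behaviour of the optimal student

### 3.1 Patterns shown in advance

For later comparison we first remove the dependence of the patterns on the answers.

**Proposition.** *If all $L$ patterns are shown before the first answer is due, then at most $4|A|\ln n$ paths need fail, for every table and every $L$.*

*Proof.* If one sequence of labels has mass at least $1/2$, the student answers correctly for it, and (5) holds with $v=1/2$.

Otherwise two teachers drawn independently from $\mu$ differ at some step with probability at least $1/2$. The difference of two distinct columns of $\ell$ is not constant, since both have minimum $0$. Uniformly random answers therefore give such a pair different scores with probability at least $1/|A|$.

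Hence some sequence of answers separates a random pair with probability at least $1/(2|A|)$. If one score has mass $1-v$, this probability is at most $2v$. So (5) holds with $v=1/(4|A|)$. ∎

### 3.2 Patterns which depend on the answers

**Theorem 1.** *Let $\ell$ be a loss table of index $j$.*

*(a) If $j\ge1$, then*

$$M(L,n)\le C\,L^{1/(j+1)}\ln n,$$

*where the exponent is $0$ for $j=\infty$. For every table, $\lfloor\log_{|Y|}n\rfloor\le M(L,n)\le|A|^L\ln n$.*

*(b) If the table has a hub and $L$ is large enough, then*

$$M(L,n)\ge c\,L^{1/(j+1)}\ln n\qquad\text{for }1\le j<\infty,\ n\ge L^4,$$

$$M(L,n)\ge e^{cL}\ln n\qquad\text{for }j=0,\ n\ge2^L.$$

*(c) The bounds in (b) also hold for the expected number of failures of a randomized student, the first after division by $\ln L$.*

The following cases are verified in Appendix 5.3. All those with finite index have a hub.

| Loss | Index | Order of $M/\ln n$ |
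|---|---|---|
| A 0/1 table in which every label has a wrong answer, as in [1] | $\infty$ | $1$ |
| Distance in a connected vertex-transitive graph | $\infty$ | $1$ |
| Absolute error on three or more consecutive integers | $1$ | $L^{1/2}$ |
| An explicit table with entries $0,1,2$, for each $j\ge1$ | $j$ | $L^{1/(j+1)}$ |
| A 0/1 table with a label which accepts every answer | $0$ | $e^{\Theta(L)}$ |
| Distance in a tree with a vertex of degree at least 3 | $0$ | $e^{\Theta(L)}$ |

The proof treats the scores as particles moved by two players, as in balancing and drifting games [11, 12]. The environment tries to bring nearly all particles to one positive score, and the student tries to keep some of them away from it. Each side needs one estimate. Both are proved in the Appendix.

**Lemma 1.** *Let $j\ge1$ and $0<\varepsilon\le1$. Put $\theta=\varepsilon/(2R(R+1))$ and $f(r)=\tanh\theta r$. For every label $y$ there is a distribution $\pi$ on $A$ such that, for all labels $z$ and all $r\ge1$,*

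$$\sum_a\pi(a)\,f\big(r-D_y(a,z)\big)\ \ge\ \big(1-C\varepsilon g(\varepsilon)\big)f(r).$$

A *labelling* is a rule which gives, for each $l$, a label $z_l$ as a function of $s_1,\dots,s_{l-1}$.

**Lemma 2.** *Let the table have a hub, let $j<\infty$, and let $L$ be large. There are a random labelling and a non-random function $k:A^L\to\{1,2,\dots\}$ such that, for every fixed $s\in A^L$,*

$$\Pr\Big(\sum_l\ell(s_l,z_l)\ne k(s)\Big)\le\delta.$$

*Here $\delta=CL^{-1/(j+1)}$ if $j\ge1$, and $\delta=e^{-cL}$ if $j=0$.*

**Proof of Theorem 1(a).** Put

$$u=\frac1{2|Y|},\qquad m=\frac u{2|A|}.$$

Call the running scores *concentrated* if one value $\kappa$, the *mode*, has mass greater than $1-u$. Otherwise call them *spread*. In a concentrated state the *lead* of a teacher is $r(h)=\kappa-K(h)$. The teacher is *ahead* if $r(h)>0$ and *behind* if $r(h)<0$.

When a pattern $x$ arrives in a concentrated state, let $y$ be its most frequent label among the teachers at the mode. The teachers at the mode with this label have mass at least $(1-u)/|Y|\ge u$. After an answer $a$, the state is therefore either spread or concentrated with mode $\kappa+\ell(a,y)$. In the second case

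$$r(h)\ \longrightarrow\ r(h)-D_y\big(a,h(x)\big).\tag{6}$$

The student uses the following rules within each path.

*Start.* Until the state is first spread, it answers correctly for $y$. The mode stays at $0$.

*Spread state.* It gives an answer after which no score has mass greater than $1-2m$.

To see that such an answer exists, suppose that for every $a$ some value $\kappa_a$ of $K(h)+\ell(a,h(x))$ has mass greater than $1-u/|A|$. These $|A|$ events hold together on a set of mass greater than $1-u$. On that set $K(h)=\min_a\kappa_a$, because every label has a correct answer. This contradicts the state being spread.

*Return to a concentrated state.* Mass at least $2m$ now lies off the mode. The student adopts one of two rules and keeps it until the state is spread again.

- (B) If mass at least $m$ is behind, it answers correctly for $y$. The mode does not move and scores never decrease, so this mass stays behind.
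- (A) Otherwise mass at least $m$ is ahead. It gives the answer which maximizes the next value, computed by (6), of

$$\Phi=\sum_h\mu(h)\max\{f(r(h)),0\}.$$

Rule (A) begins with $\Phi\ge m\tanh\theta$. The best answer does at least as well as the random answer of Lemma 1, so each step retains a fraction $1-C\varepsilon g(\varepsilon)$ of $\Phi$.

Take $\varepsilon=c_0L^{-1/(j+1)}$ with $c_0$ small. Then $C\varepsilon g(\varepsilon)\le1/(2L)$, by (3) for finite $j$ and because $g(\varepsilon)=0$ for $j=\infty$. Hence $\Phi$ never falls below

$$v=\tfrac12\,m\tanh\theta\ \ge\ cL^{-1/(j+1)}.$$

Since $f\le1$, the mass ahead is at least $\Phi$.

At the end of the path there are three possibilities. The state is concentrated at $0$, or it is spread, or it is concentrated with mass at least $v$ off the mode. Each gives (5), which proves the first bound.

For the bound $|A|^L\ln n$ we follow [5]. The student always gives an answer which is correct for at least a fraction $1/|A|$ of the teachers with score $0$. This gives (5) with $v=|A|^{-L}$.

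For the lower bound, index teachers by $Y^T$ with $T=\lfloor\log_{|Y|}n\rfloor$. Path $t$ opens with a pattern whose label is coordinate $t$, and continues with patterns on which all teachers agree. Whatever the first answer, some value of that coordinate makes the path fail. ∎

**Proof of Theorem 1(b).** Take patterns in $Y^n$ and teachers $h_i(x)=x_i$. The environment can then assign labels to the teachers freely. Put $N_0=\lceil L/\delta\rceil$ and $C_1=7+\log_2|A|$.

Give each of $n'\ge N_0$ teachers an independent copy of the random labelling of Lemma 2. Call a teacher *exceptional for $s$* if its score differs from $k(s)$.

We use Chernoff's bound in the following form: a sum $X$ of independent indicators satisfies $\Pr(X\ge t)\le2^{-t}$ when $t\ge6\,\mathbb EX$. Since $\delta n'\ge L$, the probability that a given $s$ has at least $C_1\delta n'$ exceptional teachers is less than $|A|^{-L}$. So the labellings can be chosen such that

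$$\text{every }s\in A^L\text{ has at most }C_1\delta n'\text{ exceptional teachers.}\tag{7}$$

While the version space has at least $N_0$ members, the environment applies (7) to it and reports $k(s)>0$. The path fails, and at least a fraction $1-C_1\delta$ of the version space survives. For large $L$ this fraction is at least $e^{-2C_1\delta}$. Any final survivor is a teacher consistent with the whole run. Hence

$$M(L,n)\ge\frac{\ln(n/N_0)}{2C_1\delta}\ge\frac{\ln n}{4C_1\delta}\qquad\text{for }n\ge N_0^2 .$$

For large $L$ we have $N_0^2\le L^4$ when $j\ge1$. When $j=0$ we have $N_0^2\le2^L$, after decreasing $c$ in Lemma 2 if necessary. ∎

**Proof of Theorem 1(c).** Draw the teacher uniformly from $\{1,\dots,N_0\}^T$, where $T=\lfloor\ln n/\ln N_0\rfloor$. In stage $t$ the environment uses one fixed choice (7), with $n'=N_0$, on coordinate $t$. The stage lasts $P=\lfloor1/(2C_1\delta)\rfloor$ paths.

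Fix the student's random bits and the earlier stages, and run it against the reports $k(s)$. At most $N_0/2$ values of the coordinate are ever exceptional in this run. For every other value it is the true run, and all $P$ paths fail. The expected number of failures is therefore at least

$$TP/2\ \ge\ \frac{c\ln n}{\delta\ln N_0}.$$

Finally, $\ln N_0=O(\ln L)$ for $j\ge1$ and $\ln N_0=O(L)$ for $j=0$. ∎

### 3.3 Tables without a hub

A hub lets the environment place a teacher exactly on the mode without the risk of pushing it past. If this risk cannot be avoided, the student can exploit it.

**Theorem 2.** *(a) Suppose that for every label $y$ there is an answer $a_y$ such that, for all $z$,*

$$D_y(a_y,z)>0\quad\Longrightarrow\quad\max_bD_y(b,z)>D_y(a_y,z).\tag{8}$$

*Then $M(L,n)\le CL\ln n$.*

*(b) Let $A=Y$ be the vertex set of a finite connected graph with at least two vertices, and let $\ell$ be the graph distance. If there is a hub and $g(0)>0$, then $M(L,n)=e^{\Theta(L)}\ln n$ for large $L$ and $n\ge2^L$. In every other case $M(L,n)\le CL\ln n$.*

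*Proof.* (a) We change only rule (A). Let $S$ be the set of teachers which are ahead but would not be ahead after the answer $a_y$.

If $\mu(S)\le m/(2L)$, the student answers $a_y$. Such steps remove at most $m/2$ of the mass ahead in total.

Otherwise we use (8). Each $h\in S$ has $D_y(a_y,h(x))\ge r(h)\ge1$, so some answer puts it strictly behind. One answer does this for mass at least $m/(2L|A|)$. The student gives that answer and changes to rule (B). Thus (5) holds with $v=m/(2L|A|)$.

(b) Theorem 1 covers graphs with a hub, so suppose there is none. By the triangle inequality, $\max_bD_y(b,z)=\ell(y,z)$. The failure of (4) therefore gives, for each $y$, a vertex $a_y$ from which no neighbour of $y$ is farther than $y$ is.

For $z\ne y$, let $y'$ be the neighbour of $y$ on a shortest route to $z$. Then

$$\ell(a_y,z)\le\ell(a_y,y')+\ell(y,z)-1<\ell(a_y,y)+\ell(y,z).$$

This is (8), and (a) applies. ∎

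The hub cannot simply be dropped from Theorem 1(b). Consider the squared error on three or more consecutive integers. It has index $0$, as one sees by taking $p$ uniform on the two neighbours of an inner level. But $D_y(a,z)$ is strictly monotone in $a$ for $z\ne y$, so any inner answer satisfies (8).

This advantage is fragile. The table

$$\ell_0=\begin{pmatrix}0&1&1\\2&0&3\\2&3&0\end{pmatrix},$$

with answers as rows, has a hub and index $\infty$ (Appendix 5.3). Its own cost is therefore bounded in $L$.

**Corollary.** *Let $\ell$ be any loss table, of index $j$. Suppose each pattern announces whether its step is scored by $\ell$ or by $\ell_0$. Then the upper bound $CL^{1/(j+1)}\ln n$ for $j\ge1$ and the lower bounds of Theorem 1(b) hold, with no hub required of $\ell$.*

*Proof.* The upper bound treats each step separately. We define $u$, $m$ and $\theta$ with the larger values of $|Y|$, $|A|$ and $R$, and apply Lemma 1 to the table announced. In the proof of Lemma 2 we score the hub steps by $\ell_0$ and all other steps by $\ell$. ∎

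### 3.4 Noisy teachers

With noise and a one-bit reinforcement the arithmetic of the table no longer matters, and a single condition decides the question. In this subsection $\ell$ may take real values in $[0,R]$. Each label has exactly one correct answer, and these are not all the same. Let $\ell_{\min}$ be the least positive entry.

Before each answer the environment chooses a pattern $x_l$ and a hidden label distribution $p_l$ with $p_l(h^*(x_l))\ge1-\eta$. Both may depend on the teacher and on the past, but not on the student's private random bits. At the end of the path the student receives one bit $F$, with

$$\Pr(F=1\mid\text{path})=\frac1{RL}\sum_l\sum_zp_l(z)\,\ell(s_l,z).\tag{9}$$

Let $\bar e(Q)$ be the expected fraction of answers in the first $Q$ paths which are not correct for the teacher's label. An *equalizer* is a distribution $\pi$ on $A$ for which $\sum_a\pi(a)\ell(a,z)$ does not depend on $z$.

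**Theorem 3.** *(a) Suppose there is an equalizer and $\eta\le\ell_{\min}/(4R)$. For every class and every $Q$ there is a randomized student which, for every teacher and environment, achieves*

$$\bar e(Q)\le C\,\big(L^2\ln n/Q\big)^{1/3}.$$

*(b) Suppose there is no equalizer, and let $0<\eta\le1$. There is $c=c(\ell,\eta)>0$ such that, for all large $L$, some class of two teachers and some environment have the following property. For every student and every $Q\le e^{cL}$, one of the two teachers gives $\bar e(Q)\ge c$.*

The error count and the absolute error have equalizers. The squared error on three or more levels has none, because its average over $a$ is strictly convex in $z$.

*Proof.* (a) We combine exponential weights [15] with a deviation at one random step [13], followed by random play (compare [14]).

The student keeps a distribution $w_q$ on the teachers, initially uniform. On an ordinary path it draws a fresh teacher from $w_q$ at each step and answers correctly for it.

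With probability $\gamma$ it explores instead. It picks a step $l$ uniformly, acts as usual before that step, answers uniformly at it, and uses independent draws from the equalizer afterwards. It then sets $\lambda_q(h)=F$ if $s_l$ is correct for $h(x_l)$, and $\lambda_q(h)=0$ otherwise. On ordinary paths $\lambda_q=0$. The update is $w_{q+1}(h)\propto w_q(h)e^{-\beta\lambda_q(h)}$.

For non-negative losses, exponential weights satisfy

$$\sum_q\big[w_q\cdot\lambda_q-\lambda_q(h^*)\big]\le\frac{\ln n}\beta+\frac\beta2\sum_qw_q\cdot\lambda_q^2 .\tag{10}$$

With $\beta=\sqrt{2\ln n/(\gamma Q)}$, the right side has expectation at most $\sqrt{2\gamma Q\ln n}$.

Condition on an exploring path up to and including $x_l$ and $p_l$. By the equalizer property, the expected contribution of the later steps to (9) does not depend on $s_l$. So a wrong answer at step $l$, compared with the correct one, raises $\Pr(F=1)$ by at least

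$$\frac{(1-\eta)\ell_{\min}-\eta R}{RL}\ge\frac{\ell_{\min}}{2RL}.$$

Up to this point the path has the law of an ordinary one. Let $e_q$ be the expected fraction of wrong answers on an ordinary path $q$, given the earlier paths. Then term $q$ on the left of (10) has conditional expectation at least $\gamma\ell_{\min}e_q/(2|A|RL)$. It follows that

$$\bar e(Q)\le\gamma+CL\sqrt{\ln n/(\gamma Q)}.$$

Take $\gamma=(L^2\ln n/Q)^{1/3}$. If this exceeds $1$, the claim is trivial.

(b) The convex hull of the rows of $\ell$ misses the line of constant vectors. A separating functional has sum zero, so after scaling it is a difference $\nu^+-\nu^-$ of distributions on $Y$. For some $m_0>0$,

$$m_0\le\sum_z\big(\nu^+(z)-\nu^-(z)\big)\ell(a,z)\le R\qquad\text{for all }a.$$

Take two teachers which have different correct answers on a pattern $x'$ and share the label $y$ on a pattern $x''$. Each path presents $x'$ without noise for $L_1=\lceil\eta m_0L/(4R)\rceil$ steps, and then presents $x''$.

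Let $d$ be the absolute difference between the two teachers' running values of the double sum in (9). It is a function of the answers so far, and $d\le RL_1$ after the first part.

At each later step put $t=\min\{\eta,d/R\}$. With probability $t$ the label $y$ is replaced by a random one. The replacement is drawn from $\nu^-$ for the teacher with the larger sum and from $\nu^+$ for the other. Whatever the answer, $d$ falls by an amount between $tm_0$ and $tR\le d$.

After $L/4+O(1)$ such steps we have $d\le\eta R$. From then on $d$ shrinks by at least the factor $1-m_0/R$ per step, so it is exponentially small at the end of the path.

For $Q\le e^{cL}$ with $c$ small, the runs under the two teachers can therefore be coupled so that they agree with probability at least $1/2$. When they agree, every answer to $x'$ is wrong for at least one teacher. Hence one of them has $\bar e(Q)\ge L_1/(4L)$. ∎

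## 4 Summary and Discussion

We have asked what an additive, unspecific reinforcement costs when nothing is assumed about the network or the environment. If the patterns are shown in advance, the length of the path does not matter for any loss table. If they respond to the answers, the cost is bounded in terms of the order of vanishing of the game value (2). For tables with a hub this bound is sharp, and no growth between $\sqrt L$ and $e^{\Theta(L)}$ occurs. Small changes of the scoring can matter greatly. Adding to the error count one label which accepts every answer turns a bounded cost into an exponential one.

The student of Theorem 1 has the two phases of [1]. Along the path it changes its state using only its own answers, and at the end it uses the single number it receives. It is, however, neither local nor efficient, since it keeps a score for each of the $n$ teachers. We have not shown that a Hebbian rule can match it. The lower bounds apply to every rule, but they concern the worst case over classes and environments.

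Three further points remain open. For tables of finite index without a hub, used on their own, we have in general no matching lower bound; for the squared error the cost lies between $1$ and $L$. We do not know whether indices $2\le j<\infty$ occur for graph distances. Finally, Theorem 3(b) is proved for the one-bit reinforcement (9), not for a student who sees the noisy total.

## 5 Appendix

### 5.1 Proof of Lemma 1

Fix $y$ and write $D=D_y(a,z)$. By the minimax theorem there is a distribution $\pi'$ on $A$ with

$$\mathbb E_{\pi'}\big[D+\varepsilon|D|\big]\le g(\varepsilon)\qquad\text{for all }z.$$

Since $g(0)=0$, the same theorem shows that the polytope $\Pi$ of distributions with $\mathbb E_\pi D\le0$ for all $z$ is not empty.

Hoffman's theorem [16] states that the distance from a point to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. The constant depends only on those inequalities. Here $\pi'$ violates them by at most $g(\varepsilon)$, so some $\pi\in\Pi$ lies within $Cg(\varepsilon)$ of $\pi'$. For all $z$ this $\pi$ satisfies both

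$$\mathbb E_\pi D\le0\qquad\text{and}\qquad\mathbb E_\pi\big[D+\varepsilon|D|\big]\le Cg(\varepsilon).$$

A convex combination of the two gives

$$\mathbb E_\pi\big[D+t\varepsilon|D|\big]\le t\,Cg(\varepsilon)\qquad(0\le t\le1).\tag{11}$$

We have $f''=-2\theta ff'$, and hence $|(\ln f')'|\le2\theta$. For $r\ge1$ and $|x-r|\le R$ this gives $f'(x)\le e^{2\theta R}f'(r)\le2f'(r)$. Also $|x|\le(R+1)r$, so concavity on $[0,\infty)$ gives $|f(x)|\le(R+1)f(r)$.

Taylor's formula and $D^2\le R|D|$ now yield

$$f(r-D)\ge f(r)-f'(r)\big[D+\varepsilon f(r)|D|\big].$$

Average over $\pi$, apply (11) with $t=f(r)$, and use $0<f'(r)\le\theta\le\varepsilon$. ∎

### 5.2 Proof of Lemma 2

Take $\varepsilon=L^{-1/(j+1)}$ if $j\ge1$, and $\varepsilon=0$ if $j=0$. Let $(y,p)$ attain the maximum in (2). Let $o$ be a hub, and let $U$ be the set of labels $z$ with $\max_bD_o(b,z)\le1$.

*Construction.* The label $z_1$ is uniform on $Y$. A reference score starts at $\max_z\ell(s_1,z)\ge1$. Every later step has a prescribed reference label $y_l$, and the reference score grows by $\ell(s_l,y_l)$. Its final value is $k(s)$.

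Let $r$ be the reference score minus the actual score, so that $0\le r\le R$ after step 1. The remaining steps form $T=\lfloor(L-1)/2\rfloor$ pairs:

- *Hub step.* The reference label is $o$. If $1\le r\le R$, draw $z_l$ uniformly from $U$. Otherwise take $z_l=o$.
- *Drift step.* The reference label is $y$. If $r>R$, draw $z_l$ from $p$. Otherwise take $z_l=y$.

In a leftover step both labels are $o$. All draws are functions of independent uniform variables fixed in advance, so this is a random labelling. The value $r$ never becomes negative, and once it is $0$ it stays there. We must bound the probability that $r>0$ at the end.

*Potential.* Define $d_R,\dots,d_1$ recursively, and then $b$, by

$$d_r=|Y|\Big(R+1+\sum_{r<i\le R}d_i\Big),\qquad b(r)=\sum_{1\le i\le\min(r,R)}d_i .$$

Put $\omega=4\varepsilon$, so that $\omega R\le1$ for large $L$. Let $\varphi(r)=(1-e^{-\omega r})/\omega$, with $\varphi(r)=r$ if $\omega=0$. The function $\Psi=\varphi+b$ is non-negative and increasing on $r\ge0$, and its value after step 1 is at most a constant. Fix the answers $s$.

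In a hub step with $1\le r\le R$, the value $r$ falls by $1$ with probability at least $1/|Y|$, by (4). This lowers $\Psi$ by at least $d_r$. Any other outcome raises $\Psi$ by at most $R+\sum_{i>r}d_i$. So the expected change of $\Psi$ is at most $-1$.

In a drift step with $r>R$, the term $b$ cannot increase. We use $e^x\ge1+x+x^2/4$ for $|x|\le1$, and $D^2\ge|D|$ for integers $D$. These give

$$\varphi(r-D)-\varphi(r)=-e^{-\omega r}\,\frac{e^{\omega D}-1}\omega\le-e^{-\omega r}\big(D+\varepsilon|D|\big).$$

So the expected change of $\Psi$ is at most $-e^{-\omega r}g(\varepsilon)$. This also holds for $\omega=0$.

In all other cases $r$ does not move. Thus $\Psi(r)$ is a non-negative supermartingale.

*Case $j\ge1$.* Let $\tau$ be the number of pairs completed when first $r=0$ or $r>1/\omega$. Each pair before $\tau$ lowers $\Psi$ in expectation by at least $\min\{1,g(\varepsilon)/e\}$. Hence $\mathbb E\tau\le C/g(\varepsilon)$.

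Since $\Psi(r)\ge(1-e^{-1})/\omega$ for $r>1/\omega$, the maximal inequality bounds the probability of ever exceeding $1/\omega$ by $C\varepsilon$. By Markov's inequality and (3),

$$\Pr(r>0\text{ at the end})\le C\varepsilon+\frac C{Tg(\varepsilon)}\le C'L^{-1/(j+1)}.$$

*Case $j=0$.* Let $\tau$ be the number of pairs completed when first $r=0$, and put $\rho=\min\{1,g(0)\}>0$. If $r_t$ is the value after $t$ pairs, then $\Psi(r_t)+\rho\min(t,\tau)$ is a supermartingale with bounded increments. On the event $\tau>T$ its final value is at least $\rho T$. Azuma's inequality gives $\Pr(\tau>T)\le e^{-cL}$ for large $L$. ∎

### 5.3 The index and the examples

*Existence of the index.* For fixed $y$, the value in (2) is the optimum of a linear program whose coefficients are affine in $\varepsilon$. It is attained at a vertex. By Cramer's rule, $g(\varepsilon)$ therefore equals, for each $\varepsilon$, one of finitely many rational functions; compare [17]. On a small interval $(0,\varepsilon_0)$ these have no poles, and distinct ones do not meet. Since $g$ is continuous, it coincides there with one of them. Since $g$ is bounded and non-negative, that function is zero or satisfies (3).

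Call $y$ *extreme* if $\ell(a,y)=\max_z\ell(a,z)$ for some $a$. Then $D_y(a,\cdot)\le0$, so $y$ contributes $0$ to (2).

*Index $\infty$.* In a 0/1 table, every label with a wrong answer is extreme. In a connected vertex-transitive graph, every vertex is an end of a diameter and so is extreme.

In $\ell_0$ the second and third labels are extreme. For the first label the rows of $D$ are $(0,1,1)$, $(0,-2,1)$ and $(0,1,-2)$, so it is a hub. Mixing the last two answers equally shows that it contributes $0$ for $\varepsilon\le1/3$.

*Index $0$.* In a 0/1 table, a label which accepts every answer is a hub. Taking $p$ uniform gives $g(0)\ge1/|Y|$.

In a tree, let $y$ have degree $d\ge3$. From any vertex, at least $d-1$ neighbours of $y$ are farther away than $y$. So $y$ is a hub, and taking $p$ uniform on its neighbours gives $g(0)\ge(d-2)/d$.

*Absolute error.* An inner level $y$ is a hub. Taking $p$ uniform on $y\pm1$ gives $g(\varepsilon)\ge\varepsilon$. The equal mixture of the two end levels is an equalizer, so $g(\varepsilon)\le R\varepsilon$. Thus $j=1$.

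*Arbitrary index $j\ge1$.* Let $A=Y$ consist of a symbol $o$ and the pairs $(i,\sigma)$ with $1\le i\le j$ and $\sigma=\pm$. Set

$$\ell(y,y)=0,\qquad\ell\big((i,\sigma),(i,-\sigma)\big)=2,\qquad\ell\big((i,\sigma),(i+1,\pm)\big)=0,$$

and let all other entries be $1$. Every label other than $o$ is extreme. All entries of $D_o$ are at most $1$ and every row contains a $1$, so $o$ is a hub.

Take $y=o$ in (2). Write $p_i=p(i,+)+p(i,-)$, with $p_{j+1}=0$. The answer $o$ gives the value $(1+\varepsilon)\sum_ip_i$. The smaller of the values given by the two answers $(i,\pm)$ is

$$\varepsilon p_i-(1-\varepsilon)p_{i+1}-|p(i,+)-p(i,-)|.$$

If all these values are positive, then $p_{i+1}\le\varepsilon p_i/(1-\varepsilon)$ for each $i$. Therefore

$$g(\varepsilon)\le\varepsilon^j/(1-\varepsilon)^{j-1}.$$

Conversely, take $p(o)=0$ and $p(i,\pm)$ proportional to $(\varepsilon/2)^{i-1}$. Every value is then at least $\varepsilon p_j/2\ge c\varepsilon^j$. So the index is exactly $j$.
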